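# When Is a Regularized $f$-Divergence Statistic a Divergence?

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel tests of Ribero, Schrab and Gretton insert a ridge estimate of the likelihood ratio into the variational formula of an $f$-divergence. We ask when the resulting population statistic is positive for every pair $P\neq Q$ and every regularization level, as MMD, KALE and DrMMD are. In dimension three and above, the answer is the same for all continuous characteristic kernels: positivity holds exactly when $f$ satisfies two explicit inequalities. Among the standard divergences, only Pearson's $\chi^2$ does. In lower dimensions the kernel matters. For the power divergence of order $p$ on $[0,1]^d$, a suitable kernel exists if and only if $d=1$, or $d=2$ and $p>1$, or $p=2$. For differentiable $f$, a negative statistic makes the power of the permutation test at that regularization level tend to zero.

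## 1 Introduction

A discrepancy used for two-sample testing should be positive whenever the two distributions differ. For a characteristic kernel this is true of the MMD (Gretton et al., 2012). It is also true, at every regularization level, of KALE (Glaser et al., 2021) and DrMMD (Chen et al., 2024), each of which maximizes its own penalized objective.

Ribero, Schrab and Gretton (2026) avoid solving a separate optimization problem for each $f$. They fit one least-squares estimate of $dP/dQ$ and evaluate every variational objective at it. The population versions of their ratio and statistic are
$$
r_\lambda=1+(\Sigma_Q+\lambda I)^{-1}(\mu_P-\mu_Q),\qquad
D_{f,\lambda}(P\|Q)=\int f'(r_\lambda)\,dP-\int f^*(f'(r_\lambda))\,dQ. \tag{1}
$$
Their theory fixes $(P,Q)$ and lets $\lambda\to0$, while their experiments use a fixed grid of values of $\lambda$. It is therefore natural to ask whether $D_{f,\lambda}$ is itself a divergence.

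It need not be. Take $f(t)=t\log t$, the Gaussian kernel $k(x,y)=0.98^{(x-y)^2}$, $\lambda=0.01$, $Q=\delta_0$ and $P=0.4\,\delta_{-1}+0.6\,\delta_1$. The values of $r_\lambda$ at $-1,0,1$ are approximately $0.283,\ 0.980,\ 1.835$, and $D_{f,\lambda}(P\|Q)\approx-0.12$. We show that, outside dimension one, no change of kernel removes this problem for KL.

**Contributions.** Call $(f,k)$ *faithful* if $D_{f,\lambda}(P\|Q)>0$ for all $P\ne Q$ and all $\lambda>0$.

- In dimension $d\ge3$ we determine all faithful pairs with a continuous kernel (Theorem 2.2). The classification also covers the Gaussian kernel in every dimension.
- In dimension two, every $f$ growing no faster than $t\log t$ fails for every kernel. The statistic even approaches the least value that its formula allows (Theorem 3.1).
- We construct faithful kernels in dimensions one and two. This settles the whole power family in every dimension (Theorem 3.3).
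- We derive the consequences for permutation tests, including tests that symmetrize and fuse over hyperparameters (Section 4).

**Related Work.** The variational approach to divergence estimation is due to Nguyen et al. (2010). The ratio in (1) is the estimator of Chen et al. (2024), a variant of that of Kanamori et al. (2012). Positivity for $\chi^2$ is known from the quadratic form behind DrMMD and spectral regularized tests (Hagrass et al., 2024). Bach (2026) notes that kernel estimates of the ratio can take negative values and develops a different closed-form estimator. In the example above, however, the ratio is positive on the data. Choi and Kim (2024) prove inconsistency of MMD tests with a fixed number of random features, whereas our kernels are characteristic. We know of no earlier classification of the pairs $(f,k)$ for which (1) is positive.

Several ideas in the proofs are classical. Lemma A.3 uses the smoothing property of the Radon transform (Natterer, 1986). Differences of measures on nearby level sets go back to the counterexamples to spectral synthesis of Schwartz (1948) and Malliavin (1959). The one-dimensional argument is the contraction principle of Beurling and Deny (1959); Song et al. (2013) prove a related interpolation bound for the same kernel. The two-dimensional construction rests on an $L^p$-dissipativity inequality (see Cialdea and Maz'ya, 2017), whose error term resembles that of Lions and Villani (1995).

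Sections 2–4 state the results, and the supplementary material contains the proofs.

**Notation.** The sample space is $[0,1]^d$. The kernel $k$ is continuous, with RKHS $\mathcal H$ and $K=\max_xk(x,x)$. For a finite signed measure $\nu$, put $\mu_\nu=\int k(\cdot,x)\,d\nu(x)$, so that $\Sigma_Qg=\mu_{gQ}$. The kernel is *characteristic* if $P\mapsto\mu_P$ is injective on probability measures, and *universal* if it is injective on signed measures.

Since $r_\lambda$ can be negative, a *generator* is a non-affine convex function $f:\mathbb R\to\mathbb R$ with $f(1)=0$. Imposing a *floor* $t_0$, that is, using $\max(r_\lambda,t_0)$, amounts to continuing $f$ by its tangent to the left of $t_0$. Write $\phi$ for the right derivative of $f$, and set
$$\zeta(t)=f^*(\phi(t))=t\phi(t)-f(t).$$
Adding a multiple of $t-1$ to $f$ leaves (1) unchanged, so we normalize $\phi(1)=0$. Then $f\ge0$.

## 2 Classifying Any $f$-Divergence in Dimension Three and Above

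**Assumption 2.1.** The kernel is characteristic. In addition, either $d\ge3$, or the map $x\mapsto k(\cdot,x)\in\mathcal H$ is continuously differentiable.

The first requirement loses nothing, since $\mu_P=\mu_Q$ gives $D_{f,\lambda}(P\|Q)=0$. The deciding condition on $f$ is that, for some $a>0$,
$$
\phi(t)\ge a(t-1)\quad\text{and}\quad\zeta(t)\le a\,t(t-1)\qquad\text{for all }t\in\mathbb R. \tag{C}
$$

**Theorem 2.2 (Classification).** *Under Assumption 2.1, $(f,k)$ is faithful if and only if $f$ satisfies (C). More precisely:*

1. *If (C) holds, then for every kernel and every $\lambda>0$,*
$$D_{f,\lambda}(P\|Q)\ \ge\ a\lambda\|r_\lambda-1\|_{\mathcal H}^2\ \ge\ \frac{a\lambda}{(K+\lambda)^2}\,\mathrm{MMD}^2(P,Q).$$
2. *If (C) fails, there is a constant $c>0$, depending only on $f$, with the following property. For every $L\ge1$ and all sufficiently small $\lambda_0$, some $P,Q$ with a common finite support and $c\le dP/dQ\le1/c$ satisfy*
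$$D_{f,\lambda}(P\|Q)\le-c\qquad\text{for all }\lambda\in[\lambda_0,L\lambda_0].$$

Since $(f(t)/t)'=\zeta(t)/t^2$, condition (C) forces $a(t-1)^2/2\le f(t)\le at(t-1)$ for $t\ge1$. This excludes KL, reverse KL, Jeffreys, Jensen–Shannon, Hellinger, Neyman, Vincze–Le Cam, Total Variation and Hockey-Stick.

Pearson's generator $(t-1)^2/2$ satisfies (C) with $a=1$, with or without a floor at $0$. It is not the only solution. One may add a small multiple of a smooth nondecreasing function that vanishes on $(-\infty,2]$ and is constant on $[3,\infty)$.

The pairs in part 2 have a common finite support, so they meet the source condition $\mu_P-\mu_Q\in\mathrm{Ran}(\Sigma_Q^\theta)$ of Ribero et al. (2026) for every $\theta>0$. They change with $\lambda_0$, so there is no conflict with convergence as $\lambda\to0$ for a fixed pair.

The kernel plays no role because, on suitable distributions, every kernel behaves like least-squares regression on a single covariate. Let $s_1,\dots,s_n$ be distinct reals, with $n\ge2$, and let $\alpha,\beta$ be positive probability vectors. The affine function minimizing $\sum_i\beta_i(\alpha_i/\beta_i-\ell(s_i))^2$ is
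$$
\ell(s)=1+b(s-\bar s),\qquad \bar s=\sum_i\beta_is_i,\qquad b=\frac{\sum_i(\alpha_i-\beta_i)s_i}{\sum_i\beta_i(s_i-\bar s)^2}. \tag{2}
$$

**Proposition 2.3 (Reduction to an affine fit).** *Under Assumption 2.1, fix $\varepsilon>0$ and $L\ge1$. For all sufficiently small $\lambda_0$, there are probability measures $\pi_1,\dots,\pi_n$ with disjoint finite supports such that $P=\sum_i\alpha_i\pi_i$ and $Q=\sum_i\beta_i\pi_i$ satisfy*
$$\int(r_\lambda-\ell(s_i))^2\,d\pi_i\le\varepsilon\qquad\text{for all }i\text{ and all }\lambda\in[\lambda_0,L\lambda_0].$$
*The $\pi_i$ can be chosen to work also with $\alpha$ and $\beta$ exchanged. For Gaussian kernels, they can be chosen to work for any prescribed finite set of bandwidths.*

## 3 Dimensions One and Two

Trivially $D_{f,\lambda}\ge\inf\phi-\sup\zeta$. For generators of slow growth, this bound is sharp already in the plane.

**Theorem 3.1 (Worst possible value).** *Let $d\ge2$, let $k$ be characteristic, and suppose that $\phi(t)=O(\log t)$ as $t\to+\infty$. Then*
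$$\liminf_{\lambda\to0}\ \inf_{P,Q}D_{f,\lambda}(P\|Q)=\inf\phi-\sup\zeta<0,$$
*even if $P$ and $Q$ are required to have a common finite support.*

The value is $-1$ for Total Variation, $-\gamma$ for the Hockey-Stick divergence of order $\gamma\ge1$, and $-\infty$ for KL with any positive floor.

The next result shows that the dimension thresholds in Theorems 2.2 and 3.1 cannot be lowered. Let
$$f_p(t)=\frac{t^p-p(t-1)-1}{p(p-1)}$$
be the power (Cressie–Read) family, with KL at $p=1$ and reverse KL at $p=0$. We use the floor $0$ when $p>1$. When $p\le1$ the derivative is infinite at $0$, and we allow any floor in $(0,1)$.

**Theorem 3.2 (Faithful kernels).**

1. *On $[0,1]$, the kernel $e^{-|x-y|}$ gives $D_{f,\lambda}\ge0$ for every generator. It is faithful whenever $f(t)>0$ for all $t<1$, which includes Total Variation and every $f_p$.*
2. *For each $p>1$, there is a continuous universal kernel $k$ on $[0,1]^2$ such that $(f_p,k)$ is faithful.*

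Among the $f_p$, only $f_2$ has the quadratic growth required by (C), and Theorem 3.1 covers all $p\le1$. The three theorems therefore combine as follows.

**Theorem 3.3 (Power divergences).** *A continuous kernel $k$ on $[0,1]^d$ with $(f_p,k)$ faithful exists precisely in the following cases.*

| Dimension | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Orders | all $p$ | $p>1$ | $p=2$ |

## 4 Testing at Fixed Regularization

The test of Ribero et al. (2026) computes the empirical version $\widehat r_\lambda$ of $r_\lambda$ from one part of each sample, and averages (1) over the remaining parts. It rejects when the permutation $p$-value is at most the level $\alpha_0\in(0,1)$. We let all four sample sizes tend to infinity and use $B\ge2/\alpha_0$ uniformly random permutations.

**Theorem 4.1 (Asymptotic power).** *Fix $k$, $\lambda$ and a continuously differentiable generator $f$. The power tends to $1$ if $D_{f,\lambda}(P\|Q)>0$, and to $0$ if $D_{f,\lambda}(P\|Q)<0$.*

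In practice one takes the larger of the statistics for $(P,Q)$ and $(Q,P)$, and fuses over hyperparameters by a soft maximum (Biggs et al., 2023). The failure can survive both steps.

**Corollary 4.2 (Symmetrized and fused KL test).** *Consider KL with a floor below $1/9$. Take either one kernel satisfying Assumption 2.1 or finitely many Gaussian kernels, and fix a finite set $\Lambda\subset(0,\infty)$. For all sufficiently small $\tau>0$, the symmetrized test fused over these kernels and over $\lambda\in\tau\Lambda$ has power tending to $0$ against some fixed $P\ne Q$.*

Positivity can be restored when $f$ is twice continuously differentiable near $1$ with $f''(1)>0$. Evaluate (1) at $1+\sigma(r_\lambda-1)$ and maximize over $\sigma\in[0,1]$. The objective vanishes at $\sigma=0$, where its derivative is $f''(1)\int(r_\lambda-1)\,d(P-Q)$. By (5) below, this derivative is positive whenever $\mu_P\ne\mu_Q$.

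## 5 Conclusion

For the power family, one ridge fit can serve every order on the line, the orders $p>1$ in the plane, and only $\chi^2$ from dimension three onward. Our general counterexamples concern small $\lambda$, with a threshold that depends on the kernel. They do not cover data-dependent bandwidths or grids that also contain large $\lambda$. The classification of arbitrary generators in dimension two remains open.

# Supplementary Material

Appendix A collects the tools shared by the proofs. Appendix B proves the results of Sections 2–4.

## A Background

### A.1 Basic Identities

Convexity gives
$$\rho\,\phi(t)-\zeta(t)\le f(\rho)\qquad(\rho,t\in\mathbb R). \tag{3}$$
In particular $\zeta\ge\phi$ and $\zeta\ge-f(0)$. Both $\phi$ and $\zeta$ are right-continuous. They are continuous on the set $\mathcal C$ of continuity points of $\phi$, whose complement is countable.

Put $u=r_\lambda-1$ and $\nu=P-r_\lambda Q$. Then (1) reads
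$$\lambda u=\mu_\nu,\qquad D_{f,\lambda}=\int f(r_\lambda)\,dQ+\int\phi(r_\lambda)\,d\nu. \tag{4}$$
Taking the inner product of the first equation with $u$ gives
$$\int u\,d(P-Q)=\|u\|_{L^2(Q)}^2+\lambda\|u\|_{\mathcal H}^2. \tag{5}$$

By (4), restricting $k$ to a closed set carrying $P$ and $Q$ does not change the statistic. If $k$ is characteristic, the space $\{m:\mu_m=0\}$ contains no nonzero measure of total mass zero, so it has dimension at most one. Hence $k$ is universal on at least one of any two disjoint subcubes.

When constructing counterexamples, we may therefore lower the dimension and assume that $k$ is universal. Gram matrices are then invertible, and $\mathcal H_0=\mathrm{span}\{k(\cdot,x)\}$ is uniformly dense in the continuous functions.

**Lemma A.1 (Stability).** *Let $g,v\in\mathcal H$ and $y\in L^2(Q)$ satisfy $\mu_{P-(1+g)Q}-\lambda g=v+\mu_{yQ}$. Then $e=r_\lambda-1-g$ satisfies*
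$$\|e\|_{L^2(Q)}^2+\lambda\|e\|_{\mathcal H}^2\le\|v\|_{\mathcal H}^2/\lambda+\|y\|_{L^2(Q)}^2.$$

*Proof.* We have $(\Sigma_Q+\lambda I)e=v+\mu_{yQ}$. The left side therefore equals $\langle v,e\rangle+\int ye\,dQ$, and Cauchy–Schwarz concludes. ∎

**Lemma A.2 (Semicontinuity).** *Let $\pi_N$ be probability measures and $r_N$ functions with $\int(r_N-t)^2d\pi_N\to0$, where $t\in\mathcal C$. If $\alpha_N\to\alpha$ and $\beta_N\to\beta>0$ are scalars, then*
$$\limsup_N\int\big(\alpha_N\phi(r_N)-\beta_N\zeta(r_N)\big)\,d\pi_N\le\alpha\phi(t)-\beta\zeta(t).$$

*Proof.* The integrand converges to the right side in $\pi_N$-probability. By (3) it is at most $\beta_Nf(\alpha_N/\beta_N)$, which is bounded in $N$. ∎

### A.2 Thin Layers

A *chart* consists of a compact set $R\subset[0,1]^d$ and functions $u_0,\dots,u_d\in\mathcal H_0$ such that $u_0\ge1/2$ everywhere and the image of $R$ under $F=(u_1,\dots,u_d)/u_0$ contains a neighbourhood of $0$.

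The Poincaré–Miranda theorem says that a continuous map from a $d$-dimensional box to $\mathbb R^d$ has a zero if, for each $j$, its $j$th coordinate has opposite signs on the $j$th pair of opposite faces. Applied to $F-z$ for small $z$, it gives a chart whenever $R$ is a box on which $u_1,\dots,u_d$ have strict signs of this kind. Approximating $1$ and $x_j-\frac12$, we see that a universal kernel has charts with $\|u_0-1\|_\infty$ arbitrarily small.

**Lemma A.3 (Thin layers).** *Let $d\in\{2,3\}$. Fix a chart, $\kappa>0$ and distinct reals $s_1,\dots,s_n$, and put*
$$\Psi_d=\Big\{\psi\in\mathbb R^n:\sum_i\psi_is_i^{\,j}=0\text{ for }0\le j\le d-2\Big\}.$$
*For each small $h>0$, there are a function $U=u_d-\sum_{j=0}^{d-1}\theta_ju_j$ with $|\theta_j|\le\kappa$ and finitely supported probability measures $\pi_i$ on $\{U=hs_iu_0\}$ such that*
$$\eta(h)=\sup_{\psi\in\Psi_d,\ |\psi|\le1}\Big\|\sum_i\psi_i\mu_{\pi_i}\Big\|_{\mathcal H}^2$$
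*satisfies $\eta(h)=o(h^2)$ if $d=3$, and $\liminf_{h\to0}\eta(h)\log(1/h)/h=0$ if $d=2$.*

*Proof.* Choose $\rho>0$ with $[-\rho,\rho]^d\subset F(R)$. For $z$ in this cube, let $\sigma(z)$ be the lexicographically least point of $R\cap F^{-1}(z)$. This is a Borel map. Put $\Phi(z)=k(\cdot,\sigma(z))$ on the cube and $\Phi=0$ elsewhere, so that $\Phi\in L^2(\mathbb R^d;\mathcal H)$.

Write $\theta=(\theta_1,\dots,\theta_{d-1})$ and, for $\psi\in\Psi_d$, define
$$\Xi_\psi(\theta_0,\theta)=\sum_i\psi_i\,(2\rho)^{1-d}\int_{\mathbb R^{d-1}}\Phi(y,\theta_0+\theta\cdot y+hs_i)\,dy.$$
After decreasing $\kappa$, for $|\theta_j|\le\kappa$ and small $h$ this equals $\sum_i\psi_i\mu_{\pi_i}$. Here $\pi_i$ is the law of $\sigma(Y,\theta_0+\theta\cdot Y+hs_i)$, with $Y$ uniform on $[-\rho,\rho]^{d-1}$. Since $F\circ\sigma$ is the identity, $\pi_i$ is carried by the compact set $\{U=hs_iu_0\}$.

Let $\widetilde\Phi(y,\omega)$ be the Fourier transform of $\Phi$ in its last variable. The function $\Gamma(\omega)=\int\|\widetilde\Phi(y,\omega)\|^2dy$ is integrable. With $\widehat\psi(x)=\sum_i\psi_ie^{\mathrm ixs_i}$, the Fourier transform of $\Xi_\psi$ in $\theta_0$ is a constant multiple of
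$$\widehat\psi(h\omega)\int e^{\mathrm i\omega\theta\cdot y}\,\widetilde\Phi(y,\omega)\,dy.$$
Plancherel's theorem, first in $\theta_0$ and then in $\omega\theta$, gives
$$\int_{\mathbb R^d}\|\Xi_\psi\|^2\,d\theta_0\,d\theta=C\int\frac{|\widehat\psi(h\omega)|^2}{|\omega|^{d-1}}\,\Gamma(\omega)\,d\omega.$$

The moment conditions imply $|\widehat\psi(x)|\le C|\psi|\min(1,|x|^{d-1})$. Sum over an orthonormal basis of $\Psi_d$, and choose $(\theta_0,\theta)\in[-\kappa,\kappa]^d$ at which the sum is at most its average over this box. Then approximate each $\pi_i$ weakly by a finitely supported measure on the same compact set. This yields
$$\eta(h)\le CV(h)+h^3,\qquad V(h)=\int\frac{\min(1,|h\omega|^{2d-2})}{|\omega|^{d-1}}\,\Gamma(\omega)\,d\omega.$$

For $d=3$, dominated convergence gives
$$V(h)/h^2=\int\min(|h\omega|^{-2},|h\omega|^2)\,\Gamma(\omega)\,d\omega\to0.$$
For $d=2$, Fubini's theorem gives $\int_0^\infty V(h)h^{-2}dh=2\int\Gamma<\infty$. The claim follows because $1/(h\log(1/h))$ is not integrable at $0$. ∎

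## B Proofs

### B.1 Proof of Proposition 2.3

Fix $\delta\in(0,\frac12)$ and take $u_0$ with $\|u_0-1\|_\infty\le\delta$. We need functions $U$, bounded in $\mathcal H$ as $h\to0$, and finitely supported probability measures $\pi_i$ on $\{U=hs_iu_0\}$ such that
$$\Big\|\sum_i\psi_i\mu_{\pi_i}\Big\|_{\mathcal H}=o(h)\qquad\text{for all }\psi\in\Psi_3. \tag{6}$$
If $d\ge3$, Lemma A.3 provides them on a three-dimensional cube.

If instead the feature map is continuously differentiable, work on a segment where $k$ is universal. Choose $U\in\mathcal H$ such that $U/u_0$ has nonzero derivative at an interior point, and subtract a multiple of $u_0$ so that $U$ vanishes there. Let $\sigma$ be the local inverse of $U/u_0$, and put $\pi_i=\delta_{\sigma(hs_i)}$. A first-order expansion of $z\mapsto k(\cdot,\sigma(z))$ gives (6).

For several Gaussian kernels, choose $u_0$ and $U$ in the RKHS of the widest one. This space is contained in the others (Steinwart and Christmann, 2008, Section 4.4).

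Put $t_i=\ell(s_i)$ and $\psi_i=\alpha_i-t_i\beta_i$. The normal equations for $\ell$ say that $\psi\in\Psi_3$. Let
$$\xi=\sum_i\psi_i\pi_i,\qquad g=b\,(U/h-\bar su_0).$$
Then $\|g\|_{\mathcal H}\le C_\delta/h$, and $g=(t_i-1)u_0$ on the support of $\pi_i$. Consequently $P-(1+g)Q=\xi+yQ$, where $y=(t_i-1)(1-u_0)$ on that support.

Apply Lemma A.1 with $v=\mu_\xi-\lambda g$ and $h=M\sqrt{\lambda_0}$. For all $\lambda\in[\lambda_0,L\lambda_0]$,
$$\|r_\lambda-1-g\|_{L^2(Q)}^2\le2M^2\,\frac{\|\mu_\xi\|_{\mathcal H}^2}{h^2}+\frac{2LC_\delta^2}{M^2}+\delta^2\max_i(t_i-1)^2.$$
Choose $\delta$ small, then $M$ large, then $\lambda_0$ small. By (6), the right side becomes arbitrarily small. The claim follows because $\beta_i\pi_i\le Q$ and $|1+g-t_i|\le\delta|t_i-1|$ on the support of $\pi_i$.

For given $\delta$ and $h$, the measures $\pi_i$ do not depend on $\alpha$ and $\beta$. One choice of $\delta$, $M$ and $\lambda_0$ therefore serves both orderings and all the prescribed bandwidths. ∎

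### B.2 Proof of Theorem 2.2

**Part 1.** By (C) and (5),
$$D_{f,\lambda}\ge a\int u\,dP-a\int(u+u^2)\,dQ=a\lambda\|u\|_{\mathcal H}^2.$$
The second inequality follows from $\|\Sigma_Q+\lambda I\|\le K+\lambda$.

**Part 2.** Suppose that (C) fails, and take $t_i,\alpha,\beta$ from Proposition B.1 below. Necessarily $n\ge2$, because $\phi(1)=\zeta(1)=0$. With $s_i=t_i$, the equalities in (7) are the normal equations saying that $\ell(s)=s$.

Apply Proposition 2.3. If $\varepsilon$ is small enough, Lemma A.2 shows that $D_{f,\lambda}$ is at most half the negative sum in (7), for all $\lambda\in[\lambda_0,L\lambda_0]$. The likelihood ratio takes only the values $\alpha_i/\beta_i$, which depend on $f$ alone. ∎

**Proposition B.1.** *If (C) fails, there are distinct $t_1,\dots,t_n\in\mathcal C$ and positive probability vectors $\alpha,\beta$ with*
$$\sum_i\beta_it_i=1,\qquad\sum_i\alpha_it_i=\sum_i\beta_it_i^2,\qquad\sum_i\big(\alpha_i\phi(t_i)-\beta_i\zeta(t_i)\big)<0. \tag{7}$$

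*Proof.* Let $\alpha,\beta$ range over probability measures with a common finite support in $\mathcal C$. The vectors
$$x=\Big(\int(t-1)\,d\alpha-\int t(t-1)\,d\beta,\ \ \int(t-1)\,d\beta,\ \ \int\phi\,d\alpha-\int\zeta\,d\beta\Big)$$
form a convex subset of $\mathbb R^3$. If (7) has no solution, this set misses the ray $\{(0,0,x_3):x_3<0\}$. Separation gives $(a,b,c)\ne0$ with $c\ge0$ and $cx_3\ge ax_1+bx_2$ on the set.

By right-continuity and the density of $\mathcal C$, the inequality extends to any two Dirac measures. The pairs $(\delta_t,\delta_1)$ and $(\delta_1,\delta_t)$, together with $\phi\le\zeta$, give
$$a(t-1)\le c\phi(t)\le c\zeta(t)\le at(t-1)-b(t-1)\qquad(t\in\mathbb R).$$
Thus $a(t-1)^2\ge b(t-1)$ for all $t$, so $b=0$ and $a\ge0$.

If $c=0$, then $a=0$ as well, which is excluded. We may thus take $c=1$. If $a=0$, then $\phi\equiv0$ and $f$ is affine, which is also excluded. Hence (C) holds. ∎

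### B.3 Proof of Theorem 3.1

We may assume that $d=2$ and that $k$ is universal.

**Step 1: there is a finitely supported signed measure $m_0$ such that $\mu_{m_0}$ is positive on $\operatorname{supp}m_0$ and negative somewhere.**

Suppose not. For a finite set $S$, let $I_S$ denote kernel interpolation on $S$. On $\mathcal H$ it is the orthogonal projection onto $\mathrm{span}\{k(\cdot,x):x\in S\}$. By our supposition, $I_S$ maps positive data, and hence nonnegative data, to nonnegative functions.

Apply Lemma A.3 to any chart with $(s_1,s_2)=(0,1)$, and let $S$ be the union of the supports of $\pi_1$ and $\pi_2$. Write $U=\mu_m$, where the total variation of $m$ is bounded in $h$. Since $0\le U\le hu_0$ on $S$,
$$0\le I_SU\le hI_Su_0\le h\sqrt K\|u_0\|_{\mathcal H}\quad\text{everywhere}.$$
Therefore $\|I_SU\|_{\mathcal H}^2=\int I_SU\,dm\le Ch$, and
$$h/2\le\int U\,d(\pi_2-\pi_1)=\langle I_SU,\mu_{\pi_2}-\mu_{\pi_1}\rangle\le\sqrt{2Ch\,\eta(h)}.$$
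This contradicts $\liminf\eta(h)/h=0$.

**Step 2: a chart adapted to $m_0$.**

Choose a thin rectangle $R$ with $\mu_{m_0}<0$ on one side and $\mu_{m_0}>0$ on the opposite side. Choose $u_1=\mu_{n_1}\in\mathcal H_0$ with opposite strict signs on the other two sides. Choose $u_0=\mu_{n_0}\in\mathcal H_0$ with $\|u_0-1\|_\infty\le\delta<\frac12$. For small $\kappa$, the function
$$u_2=\mu_{m_0+\kappa(|n_0|+|n_1|)}$$
completes a chart.

Every $U$ in Lemma A.3 then has the form $\mu_m$, where $m\ge m_0$ is finitely supported and $m-m_0$ has total variation $O(\kappa)$. In particular $\operatorname{supp}m_-\subset\operatorname{supp}m_0$. For small $\kappa$, it follows that $U>0$ on $\operatorname{supp}m_-$.

**Step 3: the distributions.**

Fix distinct $t_i\in\mathcal C$ and positive probability vectors $\alpha,\beta$, subject only to $\sum_i\beta_it_i=1$. Apply Lemma A.3 with $s_i=t_i-1$. The vector $\psi_i=\alpha_i-t_i\beta_i$ lies in $\Psi_2$. Put $\xi=\sum_i\psi_i\pi_i$.

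Along a sequence $h\to0$, we can choose $\lambda\ge h^2$ such that
$$\eta(h)/\lambda\to0,\qquad\epsilon:=\lambda/h=o\big(1/\log(1/h)\big).$$
Put $g=U/h$ and
$$P=c_P\sum_i\alpha_i\pi_i+\epsilon m_++h^3|m|,\qquad Q=c_Q\sum_i\beta_i\pi_i+\frac{\epsilon m_-}{1+g}+h^3|m|,$$
where $c_P,c_Q=1-O(\epsilon)$ are normalizing constants. By Step 2, these are probability measures with a common finite support. We have
$$P-(1+g)Q-\epsilon m=\xi-h^3g|m|+yQ,\qquad|y|\le C\delta+o(1),$$
where $C$ depends only on the $t_i$.

Since $\lambda g=\epsilon\mu_m$, Lemma A.1 applies with $v=\mu_\xi-h^3\mu_{g|m|}$. Here $\|v\|_{\mathcal H}^2=O(\eta(h)+h^4)=o(\lambda)$, so
$$\|r_\lambda-1-g\|_{L^2(Q)}^2+\lambda\|r_\lambda-1-g\|_{\mathcal H}^2\le C^2\delta^2+o(1).$$
It follows that $\int(r_\lambda-t_i)^2d\pi_i\le C'\delta^2+o(1)$, with $C'$ independent of $\delta$. Since $\lambda\ge h^2$, it also follows that $\|r_\lambda\|_\infty=O(1/h)$.

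The terms involving $m$ contribute at most $o(1)$ to $D_{f,\lambda}$:

- The term $\epsilon m_+$ contributes at most $O(\epsilon\log(1/h))$, by the growth of $\phi$.
- The term $\epsilon m_-/(1+g)$ contributes at most $O(\epsilon)$, since $\zeta\ge-f(0)$.
- The common term $h^3|m|$ contributes at most $0$, since $\phi\le\zeta$.

Let $h\to0$ and then $\delta\to0$ along a diagonal sequence. Lemma A.2 gives
$$\liminf_{\lambda\to0}\inf_{P,Q}D_{f,\lambda}\le\sum_i\big(\alpha_i\phi(t_i)-\beta_i\zeta(t_i)\big). \tag{8}$$

**Step 4: choosing the weights.**

Fix distinct $t,t'\in\mathcal C\setminus\{1\}$. Let $\beta$ put almost all its mass at $t'$ and a little at $t$. Restore its mean to $1$ with a small mass at a distant third point of $\mathcal C$. Then let $\alpha$ put almost all its mass at $t$, with sufficiently small masses at the other two points.

Because $\zeta\ge-f(0)$, the right side of (8) can be made smaller than any number exceeding $\phi(t)-\zeta(t')$. Optimizing over $t$ and $t'$ gives the stated equality. The value is negative because $\sup\zeta\ge\sup\phi>\inf\phi$. ∎

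### B.4 Proof of Theorem 3.2

**Part 1.** The RKHS is $H^1[0,1]$, with
$$2\langle u,v\rangle=\int_0^1(uv+u'v')\,dx+u(0)v(0)+u(1)v(1).$$
The functions $\phi_N(t)=N\int_0^{1/N}(\phi(1+t+s)-\phi(1+s))\,ds$ are nondecreasing, locally Lipschitz and zero at $0$. They converge to $\phi(1+t)$ pointwise and locally boundedly. By (4),
$$\int\phi_N(u)\,d\nu=\lambda\langle u,\phi_N(u)\rangle\ge\frac\lambda2\int_0^1u\,\phi_N(u)\,dx.$$
Passing to the limit and using $f\ge0$, we get
$$D_{f,\lambda}\ge\frac\lambda2\int_0^1u\,\phi(1+u)\,dx\ge0.$$

If $P\ne Q$, then $u\not\equiv0$. Also $\lambda\langle u,1\rangle=\nu([0,1])=-\int u\,dQ$, which rules out $u\ge0$. So $u<0$ on an open set. If $f>0$ on $(-\infty,1)$, then $\phi(1+u)<0$ on that set and the integral is positive.

**Part 2.** We work on the torus $\mathbb R^2/\mathbb Z^2$, into which the square embeds by $x\mapsto x/2$. For $j\ge0$, let
$$E_j(v,w)=4^j\sum_{i=1}^2\int\big(v(x+2^{-j}e_i)-v(x)\big)\big(w(x+2^{-j}e_i)-w(x)\big)\,dx,$$
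so that $E_0=0$. For $j\ge1$, let $B_j=E_j-E_{j-1}$. The parallelogram identity gives
$$B_j(v,v)=4^{j-1}\sum_{i=1}^2\int\big(v(x+2^{-j}e_i)-2v(x)+v(x-2^{-j}e_i)\big)^2dx.$$

Put $W_j=(j+J)^2$, with $J=J(p)$ as in Proposition B.2 below. The form $\sum_{j\ge1}W_jB_j$ corresponds to the Fourier multiplier $A$ with symbol
$$A(n)=\sum_{i=1}^2\sum_{j\ge1}W_j4^{j+1}\sin^4(\pi2^{-j}n_i)<\infty.$$
The terms with $\frac14<2^{-j}|n_i|\le\frac12$ show that $A(n)\ge c|n|^2\log^2(2+|n|)$. Hence
$$k(x,y)=\sum_{n\in\mathbb Z^2}\frac{e^{2\pi\mathrm in\cdot(x-y)}}{1+A(n)}$$
converges absolutely. It is continuous, and it is universal because all its coefficients are positive.

Let $\widetilde\phi(t)=(\operatorname{sgn}(t)|t|^{p-1}-1)/(p-1)$. This function equals $\phi$ on $[0,\infty)$ and is at most $\phi$ on $(-\infty,0)$. The measure $\nu=P-r_\lambda Q$ is nonnegative on $\{r_\lambda<0\}$. Thus (4) gives $D_{f_p,\lambda}\ge\int\widetilde\phi(1+u)\,d\nu$.

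The Fejér means of $u$ and $\nu$ satisfy $\lambda(I+A)u_N=\nu_N$. Moreover $u_N\to u$ uniformly, and $\nu_N\to\nu$ weakly with bounded total variation. Since $A1=0$, Proposition B.2 applied to $w=1+u_N$ gives
$$\int\widetilde\phi(1+u)\,d\nu=\lim_N\lambda\int\widetilde\phi(1+u_N)(u_N+Au_N)\,dx\ge\lambda\int u\,\widetilde\phi(1+u)\,dx.$$
The last integral is positive unless $u\equiv0$, that is, unless $P=Q$. ∎

**Proposition B.2.** *Let $p>1$ and $\omega(t)=\operatorname{sgn}(t)|t|^{p-1}$. If $J$ is large enough, then $\int\omega(w)\,Aw\,dx\ge0$ for all real trigonometric polynomials $w$.*

*Proof.* Let $G(s,t)=(s-t)^4/(s^2+t^2)$, with $G(0,0)=0$. For continuous $v$, put
$$G_j(v)=4^j\sum_{i=1}^2\int G\big(v(x),v(x+2^{-j}e_i)\big)\,dx.$$
We first bound $G_j$ in terms of $B_j$. If $m=(s+t)/2$, then
$$G(s,m)+G(m,t)\le\tfrac25G(s,t).$$
Indeed, by homogeneity we may take $s=m-1$ and $t=m+1$. With $z=m^2$, the claim reads $\frac{4z+2}{4z^2+1}\le\frac{16}{5(z+1)}$. This is $44z^2-30z+6\ge0$, which holds because the discriminant is negative.

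The function $\sqrt G$ is homogeneous of degree one and smooth away from the origin, so it is Lipschitz. Using $(x+y)^2\le\frac98x^2+9y^2$, we obtain for arbitrary $m$
$$G(s,m)+G(m,t)\le\tfrac9{20}G(s,t)+C(s-2m+t)^2.$$
Integrating over triples of points with spacing $2^{-j}$ gives $G_j(v)\le\frac9{10}G_{j-1}(v)+CB_j(v,v)$. Now $G_0=0$, and $W_j\le1.03\,W_{j-1}$ for $J\ge100$. Hence
$$\sum_{j=1}^NW_jG_j(v)\le C_0\sum_{j=1}^NW_jB_j(v,v), \tag{9}$$
with an absolute constant $C_0$.

Next let $\tau(t)=\operatorname{sgn}(t)|t|^{p/2}$ and $c_p=4(p-1)/p^2$, so that $c_p(\tau')^2=\omega'$. Consider
$$\Delta(s,t)=(t-s)(\omega(t)-\omega(s))-c_p(\tau(t)-\tau(s))^2.$$
This is $(t-s)^2$ times the variance of $\sqrt{\omega'}$ under the uniform law between $s$ and $t$. It is therefore nonnegative, and it is $O((t-s)^4)$ near $s=t=\pm1$.

The function $G(\tau(s),\tau(t))$ vanishes only on the diagonal, and to order exactly four near $s=t=\pm1$. Both functions are continuous and homogeneous of degree $p$. Compactness gives
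$$0\le\Delta(s,t)\le C_p\,G(\tau(s),\tau(t)).$$

Put $v=\tau(w)$ and $\Delta_j=E_j(w,\omega(w))-c_pE_j(v,v)$. Then $\Delta_0=0$ and $0\le\Delta_j\le C_pG_j(v)$. Summation by parts gives
$$\sum_{j=1}^NW_jB_j(w,\omega(w))=c_p\sum_{j=1}^NW_jB_j(v,v)+W_N\Delta_N-\sum_{j=1}^{N-1}(W_{j+1}-W_j)\Delta_j.$$
Since $W_{j+1}-W_j\le3W_j/J$, inequality (9) shows that the right side is nonnegative once $J\ge\max(100,\,3C_0C_p/c_p)$. As $w$ has finitely many frequencies, the left side converges to $\int\omega(w)Aw\,dx$. ∎

### B.5 Proofs of Theorem 4.1 and Corollary 4.2

For fixed $\lambda$, the laws of large numbers for mean embeddings and covariance operators give $\widehat r_\lambda\to r_\lambda$ in $\mathcal H$, and hence uniformly, in probability. Since $\phi$ and $\zeta$ are continuous, the observed statistic converges in probability to $D=D_{f,\lambda}(P\|Q)$.

After a uniformly random permutation the observations are exchangeable. If the two groups used to fit the ratio have sizes $m$ and $n$, their empirical embeddings satisfy
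$$\mathbb E\|\mu_{\widehat P}-\mu_{\widehat Q}\|_{\mathcal H}^2\le2K(1/m+1/n).$$
The permuted ratio therefore tends uniformly to $1$, and the permuted statistic tends to $\phi(1)-\zeta(1)=0$, both in probability.

Suppose $D\ne0$. By Markov's inequality, the fraction of the $B$ permuted statistics with absolute value at least $|D|/2$ tends to $0$ in probability. If $D<0$, the $p$-value thus tends to $1$. If $D>0$, it is at most $1/(B+1)+o_{\mathbb P}(1)\le\alpha_0/2+o_{\mathbb P}(1)$. This proves Theorem 4.1.

For the corollary, take
$$\alpha=0.1\,\delta_{-17}+0.9\,\delta_3,\qquad\beta=0.1\,\delta_{17}+0.9\,\delta_{-3}.$$
Formula (2) gives $\ell(s)=1+(s+1)/18$, which is at least $1/9$ at all four points. Above the floor, KL has $\phi(t)=\log t$ and $\zeta(t)=t-1$. Hence
$$\int\phi(\ell)\,d\alpha-\int\zeta(\ell)\,d\beta=0.1\log\tfrac19+0.9\log\tfrac{11}9<-0.03.$$
The symmetry $s\mapsto-s$ gives the same value with $\alpha$ and $\beta$ exchanged. Both inequalities persist after a small perturbation that makes all weights positive.

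Proposition 2.3 and Lemma A.2 now give, for all small $\tau$, one pair $(P,Q)$ whose population statistics are below $-0.02$ for both orderings, every listed kernel and every $\lambda\in\tau\Lambda$. The symmetrized fused statistic lies between the least and the greatest of its finitely many components. Its observed value is therefore below $-0.01$ with probability tending to one, while its permuted values tend to $0$. As above, the $p$-value tends to $1$. ∎
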